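# Partial Order Based Reduction Alone Can Beat Every Small Consistent Heuristic, Assuming LWE or Factoring Is Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial order based reduction (POR) was brought into planning as a source of pruning that is orthogonal to heuristics. The evidence for this view concerns particular heuristics. It leaves open whether a better heuristic could always take the place of POR.

We show that no small consistent heuristic can do so in general, provided that either learning with errors (LWE) or factoring Blum integers is hard for polynomial-size circuits. We construct solvable unit-cost SAS+ tasks on which breadth-first search with stubborn sets, and no heuristic, finds an optimal plan in polynomial time. Without POR, A\* needs superpolynomially many expansions on these tasks with every polynomial-size heuristic that is consistent on all states. The stubborn sets use one-sided interference. A domain-independent rule selects them, using a fixed action order that comes with the task.

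The underlying construction is unconditional. It turns any Frege proof that two NP sets are disjoint into a task whose reduced state space is polynomial in the size of the proof. A small consistent heuristic that makes A\* efficient on this task gives a small circuit that separates the two sets.

## 1. Introduction

Many optimal planners run A\* with a consistent heuristic. Helmert and Röger [2008] showed that this can take exponential time even when the heuristic errs by only an additive constant. Motivated by that limit, Xu, Chen, Lu and Huang [2011] developed a theory of stubborn sets for planning and presented POR as an alternative to improving heuristics. Their theory is asymmetric: a chosen action has to be movable to the front of a plan, but need not be movable back.

It is easy to find tasks on which POR helps a given heuristic. The usual examples, such as collections of independent subtasks, also have simple perfect heuristics. Three questions therefore remain.

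1) Can POR do something that *no* efficient consistent heuristic can do, including heuristics that have not been invented yet?

2) Can it do so with no help from a heuristic?

3) How much reasoning can be contained in a small reduced state space?

The main contribution of this paper is a positive answer to the first two questions, assuming that LWE or factoring is hard for polynomial-size circuits (Theorem 6). The competing heuristic may be designed for the individual task, with unlimited preprocessing. It only has to have a polynomial-size circuit and be consistent on all states. The stubborn sets are of the asymmetric kind, and their selection uses an action order that we supply. An unconditional answer would prove NP ⊄ P/poly.

For the third question, we show without assumptions that small reduced state spaces can encode Frege proofs of disjointness (Theorems 2 and 4). Each pruning decision is a simple syntactic test, but together these decisions can carry out an argument as complex as the correctness proof of a public-key cryptosystem.

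The paper is organized as follows. Section 2 gives basic definitions. Section 3 introduces the pruning rule and a two-party model called a checksum protocol. Section 4 translates protocols into planning tasks, and Section 5 constructs hard protocols. We prove the separation in Section 6, review related work in Section 7, and conclude in Section 8.

## 2. Background

**Definition 1.** A **SAS+ planning task** consists of finite-domain variables, actions $o=(pre(o),\mathit{eff}(o))$, an initial state $s_I$ and a goal $s_G$. A **fact** assigns a value to one variable, and a **state** assigns values to all variables. Preconditions, effects and the goal are partial assignments. An action is **applicable** in $s$ if $pre(o)\subseteq s$, and applying it overwrites $s$ with $\mathit{eff}(o)$.

All actions have cost one. We write $g^*(s)$ for the distance from $s_I$ to $s$, $h^*(s)$ for the distance from $s$ to a goal state, and $C^*=h^*(s_I)$.

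**Definition 2.** A heuristic $h$ with values in $\mathbb N\cup\{\infty\}$ is **consistent** if it is zero on goal states and $h(s)\le 1+h(s')$ whenever an action leads from $s$ to $s'$. This is required of all states, reachable or not. The **size** $|h|$ is the size of a smallest Boolean circuit that computes $h$.

Consistent heuristics of polynomial size include $h^{max}$, $h^m$ for fixed $m$, polynomial-size pattern databases and merge-and-shrink abstractions, and optimal cost partitionings over polynomially many such abstractions. A consistent heuristic satisfies $h\le h^*$. Under any tie-breaking, A\* with such a heuristic expands every state with $g^*(s)+h(s)<C^*$ [Dechter and Pearl 1985].

**Definition 3** [Xu et al. 2011]. A set $T$ of actions is a **stubborn set** at a non-goal state $s$ if:

- A1) whenever $b\in T$, $b_1,\dots,b_k\notin T$ and $(b_1,\dots,b_k,b)$ begins a plan from $s$, the sequence $(b,b_1,\dots,b_k)$ is executable from $s$ and reaches the same state; and
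- A2) every plan from $s$ uses an action of $T$.

**Theorem 1** [Xu et al. 2011]. *Expanding only the applicable actions of a stubborn set at each non-goal state preserves the existence of plans and the optimal plan length.*

## 3. Stubborn Sets and Checksum Protocols

### 3.1 A stubborn set method

Conditions A1 and A2 refer to all plans, so an algorithm cannot use them directly. We use a sufficient condition that can be tested in polynomial time.

**Definition 4.** An action $a$ **interferes with** $b$ if $\mathit{eff}(a)$ gives some variable a value different from its value in $pre(b)$ or in $\mathit{eff}(b)$.

This is the one-sided relation behind the action closure of Xu et al. It ignores whether $b$ can disable $a$.

**Definition 5.** Let $Y$ be a set of actions applicable in $s$. The **available** facts and actions are generated by the following rules. The facts of $s$ are available. An action outside $Y$ is available if all its preconditions are, and then so are its effects. All other facts and actions, including those in $Y$, are **blocked**. The set $Y$ is **safe** if

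- S1) some goal fact is blocked; and
- S2) every action with which a member of $Y$ interferes is blocked.

A state is **dead** if the empty set is safe in it.

**Lemma 1.** *If $Y$ is safe, the blocked actions form a stubborn set whose applicable members are exactly $Y$.*

*Proof.* An applicable action outside $Y$ is available, which gives the last claim. A path of available actions from $s$ meets only available facts, so S1 implies A2.

For A1, let $b$ be blocked, let $b_1,\dots,b_k$ be available, and let $(b_1,\dots,b_k,b)$ be executable. The preconditions of $b$ are available, so $b\in Y$ and $b$ is applicable in $s$. By S2, $b$ interferes with no $b_i$. By induction on $i$, the sequence $(b,b_1,\dots,b_i)$ is executable, and its result is the result of $(b_1,\dots,b_i)$ overwritten with $\mathit{eff}(b)$. The case $i=k$ is A1. ∎

**Definition 6 (Prefix Rule).** Let the actions of a task be listed in a fixed order. At a non-goal state, the **prefix rule** sorts the applicable actions in this order and expands the shortest safe prefix, which may be empty. **Blind POR search** is breadth-first search with duplicate detection and the prefix rule.

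The full list is always safe, and each test is one reachability computation in the delete relaxation. By Theorem 1, blind POR search is complete and optimal.

### 3.2 Checksum protocols

Two parties, Alice and Bob, write permutations on tapes and later announce what they wrote. They may lie, and only one checksum per tape is compared.

**Definition 7.** A **checksum protocol** $\mathcal P$ has an input alphabet $\Sigma$, an input length $\ell\ge1$, a set of **lanes** $Q=\{0,\dots,q-1\}$ with $q\ge2$, and a set $\Gamma$ of permutations of $Q$. It also has the following parts.

- **Tapes.** A tape is a nonempty sequence of **cells**. Each cell is owned by Alice or by Bob.
- A **schedule**, which is a sequence of **slots**. For each $j\le\ell$ there is a slot $send(j)$ of Alice, immediately followed by a slot $receive(j)$ of Bob. For each cell $\kappa$ there are slots $write(\kappa)$ and $read(\kappa)$ of its owner. Each tape is first written completely from left to right and then read from left to right. It is **open** from its first slot to its last.
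- Two **programs**. The program of a party is a layered directed graph with a source and a sink. It has one layer of edges for each slot of that party, in schedule order. Edges have labels in $\Sigma$ for send and receive slots, and in $\Gamma$ otherwise.

The **size** $N$ of $\mathcal P$ is the total number of letters, permutations, slots, nodes and edges, plus $q^k$. Here $k\ge1$ bounds the number of simultaneously open tapes.

**Definition 8.** A **transcript** of a party is a path from source to sink in its program. Its **input** is the word of its send or receive labels. It is **honest** if each cell of the party has the same label in its write and read slots. Let $L_A$ and $L_B$ be the sets of inputs of honest transcripts of Alice and of Bob.

Given one transcript of each party, the **write checksum** of a tape is the image of lane 0 under its write labels, applied from left to right. The **read checksum** is defined likewise. The protocol is **sound** if no pair of transcripts, honest or not, has equal inputs and equal checksums on every tape.

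In a sound protocol, $L_A$ and $L_B$ are disjoint. We write $sep(\mathcal P)$ for the size of a smallest circuit that accepts all of $L_A$ and rejects all of $L_B$.

## 4. From Protocols to Planning Tasks

**Theorem 2.** *From a sound protocol of size $N$ one can construct a task $\Pi^0$ of size $N^{O(1)}$ with an order on its actions, a number $\lambda=N^{O(1)}$, and states $t_x$ for $x\in\Sigma^\ell$. These states differ only in $\ell$ variables that spell $x$, and:*

1. *if $x\in L_A$, then $g^*(t_x)\le\lambda$;*
2. *if $x\in L_B$, then $h^*(t_x)\le\lambda$;*
3. *the prefix rule reaches $N^{O(1)}$ states from $s_I$, and none is a goal state.*

Intuitively, the task can be executed in two very different orders. In one, Alice finishes before Bob starts, and leaves behind only $x$. In the other, the parties advance together. One token crosses each tape while it is written, and the remaining $q-1$ tokens cross it while it is read. All tokens fit at the end of the tape exactly when the checksums agree. The prefix rule follows the second order, in which a label can be forgotten as soon as its slot ends.

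### 4.1 The task

We add an **exit** after the last cell of each tape. We write $\kappa^+$ for the cell or exit that follows $\kappa$. The variables are:

- $pos_P$ for each party $P$, ranging over the nodes and edges of its program;
- $X_j\in\Sigma\cup\{\bot\}$ for each $j\le \ell$, and $gate_\kappa\in\Gamma\cup\{\bot\}$ for each cell;
- binary variables $tok_{\kappa,c}$ for each cell or exit and each lane, which mark the **tokens**;
- binary variables $debt_{\kappa,c}$, $lane_{\kappa,c}$, $clear_{\kappa,c}$ and $label_{\kappa,g}$ for each cell $\kappa$, lane $c$ and $g\in\Gamma$.

An edge $e=(v,v')$ with label $\sigma$ in the program of $P$ gives the following **control actions** of $P$.

| Slot of $e$ | Action | Precondition | Effect |
|---|---|---|---|
| $send(j)$ | $send(e)$ | $pos_P=v,\ X_j=\bot$ | $pos_P=v',\ X_j=\sigma$ |
| $receive(j)$ | $receive(e)$ | $pos_P=v,\ X_j=\sigma$ | $pos_P=v',\ X_j=\bot$ |
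| $write(\kappa)$ | $open(e)$ | $pos_P=v$ | $pos_P=e,\ gate_\kappa=\sigma,\ label_{\kappa,\sigma}=1$ |
| $read(\kappa)$ | $open(e)$ | $pos_P=v$ | $pos_P=e,\ gate_\kappa=\sigma,\ lane_{\kappa,c}=1$ for all $c$ |
| $write(\kappa)$ or $read(\kappa)$ | $close(e)$ | $pos_P=e$ | $pos_P=v',\ gate_\kappa=\bot$ |

A pair $(\kappa,c)$ of a cell and a lane is a **lead position** unless $\kappa$ is the first cell of its tape and $c\ne0$. Each cell has four further kinds of actions.

| Action | Precondition | Effect |
|---|---|---|
| $move(\kappa,c,g)$ | $gate_\kappa=g$, $label_{\kappa,g}=1$, $lane_{\kappa,c}=1$, $debt_{\kappa,c}=0$, $tok_{\kappa^+,g(c)}=0$ | $debt_{\kappa,c}=1$, $tok_{\kappa^+,g(c)}=1$, $clear_{\kappa,c}=1$ |
| $cancel(\kappa,c)$ | $gate_\kappa=\bot$, $tok_{\kappa,c}=1$, $debt_{\kappa,c}=1$ | $tok_{\kappa,c}=0$, $debt_{\kappa,c}=0$ |
| $probe(\kappa,c)$ | $tok_{\kappa',c'}=0$ for each lead position $(\kappa',c')\ne(\kappa,c)$ with $\kappa'$ equal to or before $\kappa$ on its tape | $lane_{\kappa,c}=1$, and $clear_{\kappa,c'}=1$ for all $c'\ne c$ |
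| $unlock(\kappa)$ | $clear_{\kappa,c}=1$ for all $c$ | $label_{\kappa,g}=1$ for all $g$ |

Each probe and unlock action $o$ also has its own binary variable $done_o$, with precondition $done_o=0$ and effect $done_o=1$.

Initially both programs are at their sources, and all $X_j$ and all gates are $\bot$. The first cell of each tape has a token in every lane, and all other binary variables are 0. The goal requires both programs at their sinks, $tok_{\kappa,c}=debt_{\kappa,c}=0$ on all cells, and every $done_o=1$. It says nothing about exits.

The actions are listed as follows. Moves come first, by increasing lane, and cancels come next. The remaining actions follow slot by slot. Within $write(\kappa)$ the order is: opens, probes of $\kappa$, $unlock(\kappa)$, closes. Within a read slot, opens precede closes. Other ties are broken arbitrarily. We let $\lambda$ be the number of actions.

### 4.2 Running the parties separately

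**Lemma 2.** *There are states $t_x$ that satisfy parts 1 and 2 of Theorem 2.*

*Proof.* Let Alice follow an honest transcript with input $x$. In a write slot she only opens and closes the gate. In $read(\kappa)$ with label $g$, she opens the gate, applies $move(\kappa,c,g)$ for all $c$, applies $unlock(\kappa)$, and closes the gate. The moves are applicable: $label_{\kappa,g}=1$ by honesty, opening has set all lane variables, and the targets $g(c)$ are distinct and empty.

At the end Alice is at her sink and $X=x$. For each of her cells, the gate is $\bot$, all $debt$, $lane$, $clear$ and $label$ variables are 1, the unlock is done, and $\kappa^+$ has a token in every lane. Nothing else has changed. This state depends only on $x$, and we use the same description to define $t_x$ for every $x\in\Sigma^\ell$.

From $t_x$, Bob can follow any honest transcript with input $x$ in the same way. Afterwards every lane of every cell has a token and a debt. Applying all cancels and then all probes reaches the goal. Neither run uses an action twice. ∎

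### 4.3 The reduced state space

**Definition 9.** Fix partial transcripts for the first $i$ slots, in which each receive repeats the label of its send. A state is a **rest state after slot $i$** if, for some such transcripts, the following hold.

- R1) The variables $pos_P$ are the end nodes of the transcripts. All gates are $\bot$ and all debts are 0. Each $X_j$ is $\bot$, unless slot $i$ is $send(j)$, in which case it holds the label sent.
- R2) The $lane$, $clear$, $label$ and $done$ variables of a cell are all 1 if it has been written, and all 0 otherwise.
- R3) Each tape has exactly $q$ tokens. Let $c$ and $\bar c$ be the images of lane 0 under its write labels and its read labels so far. The **lead token** is in lane $c$ of the first unwritten cell. The **rear tokens** fill the lanes other than $\bar c$ of the first unread cell. In either case, the exit is used if there is no such cell. If the tape has been read completely, then $c=\bar c$.

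The initial state is a rest state after slot 0.

**Lemma 3.** *From a rest state after slot $i-1$, the prefix rule visits $O(Nq)$ states before each branch ends or arrives at a rest state after slot $i$. None of the states visited before such an arrival is a goal state.*

*Proof.* In each state we exhibit a safe prefix $Y$. The rule then expands a subset of $Y$, and S1 shows that the state is not a goal state. We use three observations.

(a) The $lane$, $clear$ and $label$ variables occur in actions only with value 1. They cause no interference.

(b) The variable $pos_P$ only moves forward. Hence, for every $Y$, the control actions of completed slots are blocked, and so are the opens of a slot that has been opened. Suppose that $P$ is not at its sink and that all its control actions from the current value of $pos_P$ are blocked. Then all control actions of $P$ are blocked, and S1 holds.

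(c) An applicable probe, unlock or cancel is safe on its own. A probe or unlock $o$ is the only achiever of the goal fact $done_o=1$, and it interferes with no other action. The action $cancel(\kappa,c)$ is the only achiever of the goal facts $tok_{\kappa,c}=0$ and $debt_{\kappa,c}=0$. The other actions it interferes with are moves that set one of these variables to 1. Each of them requires that variable to be 0, so it is blocked.

Let $P$ own slot $i$. Throughout the slot, the actions listed under earlier slots are inapplicable. So are the moves and cancels of all cells other than the cell of slot $i$. The actions of later slots come after every prefix that we use.

*Send and receive slots.* Let $Y$ consist of the applicable actions of the slot. In a receive slot, an action for another letter is blocked because the send slot is completed. Thus (b) blocks all control actions of $P$ and gives S1. The only further interference is with the other party's actions on $X_j$. In a send slot these need $X_j\ne\bot$, which is blocked. In a receive slot they belong to a completed slot. So $Y$ is safe, and its successors are rest states.

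*Opening a cell $\kappa$.* Let $Y$ consist of the applicable opens of the slot. Observation (b) blocks the control actions of $P$ and gives S1. This blocks every value of $gate_\kappa$ other than $\bot$, hence the moves of $\kappa$, and hence its cancels. The members of $Y$ interfere with nothing else, so $Y$ is safe. We continue from a successor in which $gate_\kappa=g$.

*The rest of a write slot.* Let the lead token be at $(\kappa,c)$. It is the only token on a lead position of this tape. Five steps follow.

1. The first applicable action is $probe(\kappa,c)$. It is safe by (c).

2. The first applicable action is now $move(\kappa,c,g)$. Let $Y$ contain only this action, and consider the following facts, all of which are false:
$$F=\{debt_{\kappa,c}=1,\ tok_{\kappa,c}=0,\ clear_{\kappa,c}=1,\ tok_{\kappa^+,g(c)}=1\}\cup\{label_{\kappa,g'}=1: g'\ne g\}.$$
Outside $Y$, they are achieved only by moves of $\kappa$ with another label, $cancel(\kappa,c)$, the probes of $\kappa$ in other lanes, $unlock(\kappa)$, and the opens of this slot. The opens are blocked by (b), and each of the others has a precondition in $F$. Hence no fact of $F$ can be the first to become available, and all of $F$ is blocked. This gives S1.

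   The move interferes only with moves of $\kappa$ with another label, $cancel(\kappa,c)$, $cancel(\kappa^+,g(c))$ if it exists, probes of later cells of the tape, and itself. Apart from itself, each has a precondition in $F$. This gives S2.

3. The token at $(\kappa,c)$ is still present, and the gate is still open. The first applicable action is $unlock(\kappa)$, which is safe by (c).

4. The first applicable action is the close. Let $Y$ contain only this action. By (b), S1 holds and all control actions of $P$ are blocked. So is every value of $gate_\kappa$ other than $g$. This blocks $cancel(\kappa,c)$, and hence $debt_{\kappa,c}=0$ and $tok_{\kappa,c}=0$. It follows that $probe(\kappa,c')$ and $lane_{\kappa,c'}=1$ are blocked for all $c'\ne c$. Thus every move of $\kappa$ is blocked. The close interferes only with these moves and with control actions of $P$, so $Y$ is safe.

5. The rule applies $cancel(\kappa,c)$ and then the remaining probes of $\kappa$, one at a time. Each is safe by (c). The result is a rest state.

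*The rest of a read slot.* The rear tokens fill the lanes of $\kappa$ other than $\bar c$, and the lead token is at the exit. Write $\mu_c=move(\kappa,c,g)$. For every $Y$, observation (b) blocks the moves of $\kappa$ with another label and all moves of the preceding cell. All probes of this tape are blocked because they are done. Two kinds of states are therefore dead.

- If $\mu_{\bar c}$ has been applied, the goal fact $debt_{\kappa,\bar c}=0$ is blocked. Its cancel needs a token at $(\kappa,\bar c)$, and none can arrive.
- If a move $\mu_c$ has not been applied and is inapplicable, its target is the exit lane of the lead token. No action empties an exit, so $\mu_c$ is blocked. For $c\ne\bar c$, this blocks the goal fact $tok_{\kappa,c}=0$.

Suppose that the state is of neither kind. If some lane other than $\bar c$ has not been moved, let $c$ be the least such lane. Let $Y$ contain $\mu_c$, together with $\mu_{\bar c}$ if it is applicable and $\bar c<c$. This set is a prefix. For each $\mu_b\in Y$, the facts $debt_{\kappa,b}=1$ and $tok_{\kappa^+,g(b)}=1$ are blocked. Hence so are the cancels with which $\mu_b$ interferes. The other actions it interferes with are probes of this tape and moves with another label. Since $tok_{\kappa,c}=0$ is blocked, $Y$ is safe.

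When all lanes other than $\bar c$ have been moved, let $Y$ contain the close, together with $\mu_{\bar c}$ if it is applicable. This is again a prefix. Observation (b) gives S1 and blocks the control actions of $P$, and with them $gate_\kappa=\bot$. Thus the debts cannot be cancelled, and each $\mu_c$ with $c\ne\bar c$ is blocked. The move $\mu_{\bar c}$ is either blocked by the exit or belongs to $Y$, in which case its interference is handled as above. So $Y$ is safe.

After the close, the rule applies the $q-1$ cancels one at a time. The rear tokens now fill the lanes of $\kappa^+$ other than $g(\bar c)$. If $\kappa^+$ is the exit, none of them met the lead token, so its lane is $g(\bar c)$. The result is a rest state.

There are at most $N$ choices of an open, and each leads to $O(q)$ states. ∎

*Proof of Theorem 2.* The task has size $N^{O(1)}$, and Lemma 2 gives parts 1 and 2. A rest state is determined by the slot number, two program nodes, at most one letter, and the pairs $(c,\bar c)$ of at most $k$ open tapes. There are thus $N^{O(1)}$ rest states. A rest state after the last slot would give two transcripts with equal inputs and equal checksums, contrary to soundness. Lemma 3 now gives part 3. ∎

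## 5. Protocols That Are Hard to Separate

### 5.1 A protocol from learning with errors

For a large dimension $n$, let $q$ be the least prime with $q\ge n^3$, and let $m=\lceil 2(n+1)\log_2q\rceil$. For $a\in\mathbb Z_q$, let $|a|$ be its distance from 0 modulo $q$.

Let $D\in\mathbb Z_q^{m\times n}$ and $w\in\mathbb Z_q^n$ be uniform. Let the entries of $e\in\mathbb Z_q^m$ be independent rounded Gaussians with mean 0 and standard deviation $\sqrt n$. The **LWE assumption** [Regev 2009], in the form we need, says that no polynomial-size circuit family distinguishes $(D,Dw+e)$ from uniform with advantage at least $1/2$ for all large $n$.

**Theorem 3.** *There are sound protocols $\mathcal P_n$ of size $n^{O(1)}$ such that, under the LWE assumption, $sep(\mathcal P_n)$ is not polynomially bounded.*

*Proof.* An input is a pair $(M,u)$ with $M\in\mathbb Z_q^{m\times(n+1)}$ and $u\in\mathbb Z_q^{n+1}$. Define
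$$U=\{(M,u): \text{some } z \text{ has } |(Mz)_i|\le n \text{ for all } i \text{ and } |\langle u,z\rangle|>mn\},$$
$$V=\{(M,u): M^{T}r=u \text{ for some } r\in\{0,1\}^m\}.$$
We construct a sound protocol with $U\subseteq L_A$ and $V\subseteq L_B$.

Let $\Sigma=Q=\mathbb Z_q$. A **block** consists of four cells, owned by Alice, Bob, Alice and Bob. When writing or reading a block, Alice announces $a\in\mathbb Z_q$ by the labels $c\mapsto c+a/2$ and $c\mapsto c-a/2$. Bob announces a bit $b$ by using $c\mapsto(-1)^bc$ twice. The programs allow only labels of this form. The four maps compose to $c\mapsto c+ab$. Each tape has $m(n+1)$ blocks, so a checksum is the sum of the products $ab$ over the blocks. There are three phases.

*Phase 1.* The first tape is written column by column. At the start of column $j$, Alice sends $u_j$ and chooses $z_j$. For each row $i$ she sends $M_{ij}$, and a block is written. In it Alice announces $M_{ij}z_j$ and Bob announces a bit $b_{ij}$. Bob's program requires $\sum_ib_{ij}M_{ij}=u_j$ in each column. Alice's program accumulates $\langle u,z\rangle$ and requires $|\langle u,z\rangle|>mn$.

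*Phase 2.* Fix a sequence of at most $m^2(n+1)^2$ adjacent transpositions that turns column order into row order. For each transposition, the current tape is read and a new tape is written, block by block. Each party writes the values it has just announced. The two affected blocks are both read first and are then written in reverse order.

*Phase 3.* The last tape is read row by row. Alice's program requires that her values in each row have a sum of absolute value at most $n$. Bob's program requires that his bits within each row are equal.

At most two tapes are open, and a program node stores $O(1)$ elements of $\mathbb Z_q$. Hence the size is polynomial. With a witness $z$, Alice has an honest transcript. With a witness $r$, Bob has one with $b_{ij}=r_i$.

If the inputs agree, the first write checksum is $\sum_jz_j\sum_ib_{ij}M_{ij}=\langle u,z\rangle$. Each later write checksum equals the read checksum of the previous tape. The last read checksum has absolute value at most $mn$. So the checksums of some tape differ, and the protocol is sound.

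Finally, suppose that a circuit accepts $U$ and rejects $V$. Given $(D,y)$, we run it on $M=(D\mid y)$ and a uniform $u$.

If $y=Dw+e$, then $z=(-w,1)$ satisfies $Mz=e$, and $\langle u,z\rangle$ is uniform. The input lies in $U$ except with probability at most $m\exp(-\Omega(n))+(2mn+1)/q=o(1)$.

If $y$ is uniform, the vectors $M^Tr$ for nonzero $r\in\{0,1\}^m$ are uniform and pairwise independent. By Chebyshev's inequality, the input lies in $V$ except with probability at most $q^{n+1}/(2^m-1)=o(1)$.

Fixing the best $u$ gives a distinguisher with advantage $1-o(1)$. ∎

### 5.2 Protocols from Frege proofs

A Frege system is a textbook propositional calculus with finitely many axiom schemes and modus ponens. We use the connectives $\wedge,\vee,\neg$ and the constants $0,1$. We need two published results.

- A proof of size $S$ can be balanced. At polynomial cost, one obtains a proof of an equivalent formula in which all formulas have depth $O(\log S)$. If the conclusion already has such depth, it can be kept. Each formula also has a polynomial-size proof of equivalence with its balanced version [Reckhow 1976; Krajíček 1995].
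- Fix a 5-cycle $\gamma\in S_5$. For each connective there is a fixed product of its arguments and of constants from $S_5$ that computes it, when the truth value $a$ is encoded as $\gamma^a$ [Barrington 1989]. Inverses can be written as positive powers.

**Theorem 4.** *Let $\alpha(x,z)$ and $\beta(x,r)$ share only the variables $x$, and let $\neg(\alpha\wedge\beta)$ have a Frege proof of size $S$. Then there is a sound protocol of size $S^{O(1)}$ with $\{x:\exists z\,\alpha\}\subseteq L_A$ and $\{x:\exists r\,\beta\}\subseteq L_B$.*

*Proof.* We may assume that $\alpha$ and $\beta$ are balanced. Give Bob a copy $x'$ of $x$, and form the balanced conjunction
$$F_0=\alpha(x,z)\wedge\beta(x',r)\wedge\bigwedge_j(x_j\leftrightarrow x'_j).$$
There is a derivation $F_0,F_1,\dots,F_J$ from the hypothesis $F_0$ in which $F_J$ is the constant 0, $J=S^{O(1)}$, and all depths are $O(\log S)$.

Let the lanes be the elements of $S_5$, with the identity as lane 0, and let labels act by right multiplication. A checksum is then the product of the labels. Expanding the connectives of a formula $F$ of depth $d$ gives a word of $2^{O(d)}$ variables and group constants. A **register** for $F$ is a tape with one cell for each symbol of this word. Alice owns the cells for $x$, $z$ and the constants, and Bob owns the others. A constant cell always has that constant as its label.

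The schedule is composed of five operations.

- *Leaf* writes a register for a variable, whose owner chooses $\gamma^0$ or $\gamma^1$, or for a truth constant.
- *Copy* reads a register and writes two new ones, cell by cell. Each owner repeats the label just announced.
- *Join* applies a connective. It makes the required number of copies of the arguments and transcribes them, with the required constants, onto a new tape.
- *Compare* reads two registers for the same formula in step. Each owner must announce equal labels in corresponding cells.
- *Drop* reads a register that is no longer needed.

Consider a pair of transcripts with equal inputs and equal checksums on every tape. By induction, every register has checksum $\gamma^a$ for a bit $a$, which we call its **value**. Copy preserves values, Join applies the connective to them, and Compare forces equality. A register for any formula of depth $d$ can be built bottom-up with $O(d)$ open tapes. We assume nothing about the value of such a register, since its leaves are chosen independently.

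Fix a complete binary tree of conjunctions with at least $J+1$ leaves and depth $O(\log S)$. Let $\Phi_i$ have $F_0,\dots,F_i$ at the first leaves and the constant 1 at the others. We produce registers of value 1 for $\Phi_0,\Phi_1,\dots,\Phi_J$ in turn.

For $\Phi_0$, first build registers for $\alpha$ and $\beta$. Alice multiplies the labels of the first as it is written and requires the product $\gamma$. Bob does the same for the second, which he can do because its constant labels are fixed. For each $j$, Alice sends $x_j$, and the parties write leaves for $x_j$ and $x'_j$ with the bit sent and received. Copy and Join give a register of value 1 for $x_j\leftrightarrow x'_j$. Joining these registers in depth-first order gives $\Phi_0$ with value 1.

The line $F_{i+1}$ is an axiom or follows from two earlier lines. Consider the paths in the tree to the at most three leaves involved. Let $G_1,\dots,G_p$ be the subtrees that hang off these paths, together with the formulas substituted into the axiom scheme or rule. Then
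$$\Phi_i=\varphi(G_1,\dots,G_p),\qquad \Phi_{i+1}=\psi(G_1,\dots,G_p),$$
where $\varphi$ and $\psi$ have size $O(\log S)$ and $\varphi\to\psi$ is a tautology. Build registers for $G_1,\dots,G_p$. From them, obtain registers for $\Phi_i$ and $\Phi_{i+1}$ by Copy and Join. Compare the new register for $\Phi_i$ with the old one. This forces $\varphi$ to be true on the values of $G_1,\dots,G_p$, so the register for $\Phi_{i+1}$ has value 1. Drop all other registers.

At the end, build another register for $\Phi_J$. It has value 0, because one of its conjuncts is the constant 0. Compare it with the register of value 1. No pair of transcripts with equal inputs and checksums passes this comparison, so the protocol is sound.

The schedule and programs have size $S^{O(1)}$. Only $k=O(\log S)$ tapes are open at a time, so $120^k=S^{O(1)}$. A party that has a witness labels every cell for a variable $v$ with $\gamma^v$. This transcript is honest and passes all of that party's checks. ∎

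Bonet, Pitassi and Raz [2000] constructed formulas $\alpha_n,\beta_n$ for which $\neg(\alpha_n\wedge\beta_n)$ has polynomial-size Frege proofs. They showed that polynomial-size circuits separating the two sets would give polynomial-size circuits for factoring Blum integers. We obtain the following.

**Corollary 1.** *If Blum integers cannot be factored by polynomial-size circuits, there are sound protocols $\mathcal P_n$ of size $n^{O(1)}$ for which $sep(\mathcal P_n)$ is not polynomially bounded.*

## 6. POR vs. Heuristics

**Theorem 5.** *From a sound protocol $\mathcal P$ of size $N$ one can construct a solvable unit-cost task $\Pi$ of size $N^{O(1)}$, with an order on its actions, on which blind POR search takes time $N^{O(1)}$. If A\* without POR solves $\Pi$ with a consistent heuristic $h$ and $E$ expansions, then*
$$|h|+E\ \ge\ sep(\mathcal P)/N^{O(1)}.$$

*Proof.* The task $\Pi^0$ is unsolvable by Theorems 1 and 2. Let $K=2\lambda+1$, and add a variable $mode$ with values $start,main,1,\dots,K$, initially $start$. Give every old action the precondition $mode=main$. Add actions that change $mode$ from $start$ to $main$, from $start$ to 1, and from $j$ to $j+1$ for $j<K$. A last action has precondition $mode=K$ and effect $s_G$. Every plan uses this chain, so $C^*=2\lambda+2$.

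When $mode=main$, all new actions are blocked, and the analysis of Section 4 is unchanged. Only $O(K)$ other states are reachable. This proves the bound for blind POR search.

Extend each $t_x$ by $mode=main$. Consider the circuit that accepts $x$ if $h(t_x)>\lambda$ or if $t_x$ is among the expanded states. Its size is at most $(|h|+E)N^{O(1)}$.

If $x\in L_A$ and $h(t_x)\le\lambda$, then $g^*(t_x)+h(t_x)\le2\lambda+1<C^*$, so $t_x$ is expanded. Thus all of $L_A$ is accepted. If $x\in L_B$, then $h(t_x)\le h^*(t_x)\le\lambda$. The state $t_x$ is also unreachable, because $\Pi^0$ is unsolvable. Thus all of $L_B$ is rejected. ∎

Combining Theorem 5 with Theorem 3 or Corollary 1 gives the main result.

**Theorem 6.** *Assume that the LWE assumption holds, or that Blum integers cannot be factored by polynomial-size circuits. Then there are solvable unit-cost SAS+ tasks $\Pi_n$ of size $n^{O(1)}$, each with an order on its actions, such that:*

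1. *blind POR search finds an optimal plan in time $n^{O(1)}$; and*
2. *for every family of consistent heuristics of polynomial size, and any tie-breaking, the number of states expanded by A\* without POR is not polynomially bounded.*

The conclusion of Theorem 6 implies NP ⊄ P/poly. Otherwise the consistent heuristic $\min(h^*,C^*)$ would have size polynomial in the task and in $C^*$, and part 1 makes $C^*$ polynomial. With ties broken towards small heuristic values, A\* would then expand only the states of one optimal plan.

Admissibility cannot replace consistency in part 2. An admissible heuristic could simply record that the first state with $mode=main$ is a dead end. For a similar reason, it is not enough to require consistency on reachable states only.

The same states $t_x$ also give lower bounds for two other kinds of reasoning.

**Corollary 2.** *Under either assumption of Theorem 6, there are unsolvable tasks, with action orders, that blind POR search refutes in polynomial time and that have neither of the following.*

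1. *Polynomial-size circuits for a set that contains $s_I$, is closed under actions, and contains no goal state.*
2. *Polynomial-size resolution refutations of a SAT encoding with horizon $2\lambda$. Here the two halves of the encoding share only the state at time $\lambda$, and each half admits all sequential paths of at most $\lambda$ actions, from $s_I$ or to the goal respectively.*

*Proof.* Take the tasks $\Pi^0$. A set as in part 1 contains $t_x$ for $x\in L_A$ and excludes it for $x\in L_B$. A resolution refutation gives a circuit, polynomial in its size, that names an unsatisfiable half for each value of the shared variables [Krajíček 1997; Pudlák 1997]. On the states $t_x$, this circuit separates $L_A$ from $L_B$. ∎

## 7. Related Work

### 7.1 Stubborn sets in planning

Stubborn sets are due to Valmari [1991]. Conditions A1 and A2 and the one-sided closure are taken from Xu et al. [2011]. The prefix rule differs from their SAC algorithm, which includes all supporters of an inapplicable action. Blocking needs only the achievers of one false precondition, as in the usual necessary enabling sets [Wehrle and Helmert 2012].

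Our sets are of the kind that Winterer et al. [2017] call weak and Sievers and Wehrle [2021] call compliant. Lemma 1 is their known soundness in our notation. Wehrle et al. [2013] and Sievers and Wehrle [2021] prove separations between POR methods. To our knowledge, earlier work does not separate blind POR search from the whole class of small consistent heuristics.

### 7.2 Limits of heuristics and invariants

The lower bounds of Helmert and Röger [2008] concern heuristics with a prescribed error. They do not exclude an efficient perfect heuristic for the tasks considered. Theorem 6 makes no assumption on accuracy.

Farzan and Vandikas [2020] use reductions to simplify safety proofs of programs. Invariants also underlie the planning certificates of Eriksson et al. [2017] and Dold et al. [2025]. Corollary 2 applies to arbitrary circuits, in a setting where the reduced state space can be listed in polynomial time.

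### 7.3 Interpolation and cryptography

The use of cryptography to rule out small separating circuits is due to Krajíček and Pudlák [1998] and Bonet et al. [2000]. Arteche et al. [2024] apply LWE in this way. The disjointness of $U$ and $V$ is the correctness argument of the cryptosystem of Regev [2009]. The encoding of formulas by permutations is Barrington's [1989], and carrying the conjunction of all earlier lines is a standard device for Frege proofs [Krajíček 1995]. Tokens that follow connections chosen by two parties were suggested by the garden-hose model [Buhrman et al. 2013]. The new step is Theorem 2, in which stubborn sets let a search check such a computation while forgetting its labels.

## 8. Conclusions and Future Work

We have shown that, if LWE or factoring is hard for polynomial-size circuits, blind search with one-sided stubborn sets can be superpolynomially faster than A\* with any small consistent heuristic. This gives a precise sense in which POR is orthogonal to heuristics.

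Two questions remain open. First, our construction uses asymmetry: a move is chosen while an applicable close that would disable it is left out. We do not know whether blind search with strong stubborn sets admits the same separation. Second, our tasks come with a good action order. It would be useful to know how much of this power a planner can recover when it must find the order itself.
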